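\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bT}{\mathbb{T}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\bootto}{\underset{\ast}{\overset{p}{\rightsquigarrow}}}

\title{Validating the Dual-Bootstrap for Imputed Disparity Estimates:\\ A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A racial disparity estimated from imputed race probabilities is uncertain both because the outcomes are sampled and because the imputation model is fitted. The dual-bootstrap of Lu, Wan, Ouyang, Goldin, and Ho accounts for both sources of error. Its authors use empirical process theory to show that, under logistic imputation, the estimator and its bootstrap replicates have matching normal limits. We give a short, self-contained proof of their theorem. The Taylor remainder of the logistic score is bounded by the parameter error times the change in the score, and the estimating equation says that this change is small. One inequality therefore yields consistency, the rate, and the linear expansion together, for the sample and the resample alike. The proof needs no uniform limit theorem, convexity lemma, or fixed-point theorem. It replaces boundedness with finite second moments and also covers independent training and primary datasets of any relative size.
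\end{abstract}

\section{Introduction}
\label{sec:intro}

Records of loans, audits, and medical visits often omit race. An analyst who wants to compare outcomes across racial groups can fit a model of race on a separate training dataset and then weight each outcome by the predicted probabilities \citep{chen2019}. A valid confidence interval must then reflect the error in the fitted model as well as the sampling of the outcomes.

\citet{lu2024} obtain such an interval by resampling both datasets and refitting the model on every draw. Their main theoretical result, in their Appendix C.1, is that this ``dual-bootstrap'' reproduces the estimator's normal limit when the model is a logistic regression. The proof passes through bracketing entropy, Donsker classes, and a general bootstrap theorem for $Z$-estimators.

This paper contributes three things. First, we prove the same theorem using only limit theorems for averages of fixed functions. The usual obstacle to a direct proof is that a Taylor expansion is informative only near the true parameter, so a separate argument must first place the estimator there. We remove that step by using a remainder bound that is informative at every distance. Second, we drop the assumptions that the data and the parameter space are bounded. Third, the original proof treats a single sample in which proxies, race, and outcome are all recorded. Ours treats that design and the two-sample design of the algorithm at the same time.

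\section{Related Work}
\label{sec:related}

The only earlier proof of this particular theorem that we know is that of \citet{lu2024}. They check the five hypotheses of Theorem 10.16 of \citet{kosorok2008}, obtain the Glivenko--Cantelli and Donsker hypotheses from an entropy bound, and refer to an exercise in that book for the logistic coordinates. \citet{zhao2019} use the same $Z$-estimation theory for inverse propensity weighting.

More elementary proofs could be assembled from two other lines of work. One uses convexity. \citet{hjort1993} expand the logistic likelihood, upgrade pointwise to uniform convergence with a convexity lemma, and then compare minimizers; \citet{bose2003} treat the bootstrap for convex criteria. The other traps a root in a small ball on which the Hessian is nearly constant. This can be done with a sign condition on the boundary \citep{chatterjee2005}, with global Taylor bounds on the loss \citep[Proposition 2]{bach2010}, or with the Banach fixed-point theorem \citep{kuchibhotla2018}. The last two papers give deterministic expansions of the exact minimizer and are the closest antecedents of our step (C).

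Our ingredients have precedents. The scalar inequality in step (B) expresses the self-concordance of the logistic loss \citep{bach2010}. It follows from the secant bounds in Lemma 9 of \citet{faury2020}, which \citet{jun2021} also use to control the logistic estimator; we prove it directly. Absorbing an error term by means of the bound $\max_{i\le n}|Z_i|=o(\sqrt n)$ is a device from empirical likelihood \citep{owen1990}. Step (A) contains the bootstrap central limit theorem for a mean \citep{bickel1981}, and step (D) is the usual expansion of a two-step estimator \citep{newey1994}.

What we add is the use of (B) in a form whose average is fixed by the estimating equation itself. A single display, \eqref{eq:key}, then does the work of the localization arguments above. It applies directly to every approximate zero, as the theorem requires, so no further argument is needed to pass from one exact root to the approximate ones. None of the results mentioned in this section is assumed in the proof.

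\section{Setup and Notation}
\label{sec:setup}

Let $Z\in\mathbb{R}^d$ be a vector of proxies, $A\in\{0,1\}$ a race indicator, and $Y\in\mathbb{R}$ an outcome. The training dataset consists of $m$ i.i.d.\ copies of $(Z,A)$ from a population $\bT$. The primary dataset consists of $n$ i.i.d.\ copies of $(Z,Y)$ from a population $\bP$. We consider two designs.
\begin{itemize}
\item In the \emph{one-sample design}, $\bT=\bP$, $m=n$, and both datasets are read from the same i.i.d.\ triples $(Z,A,Y)$.
\item In the \emph{two-sample design}, the datasets are independent.
\end{itemize}
The estimand is $\delta\equiv\mu_1-\mu_0$, where $\mu_a\equiv\E_{\bP}[Y\mid A=a]$. We write $Qf$ or $Q[f]$ for the integral of $f$ under a measure $Q$, and $|\cdot|$ for the Euclidean norm. Put
\[
\sigma(u)\equiv\frac{e^u}{1+e^u},\qquad p_1(\beta)\equiv\sigma(\beta\tp Z),\qquad p_0(\beta)\equiv1-p_1(\beta).
\]

\begin{assumption}
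\label{as:main}
(i) For some $\alpha\in\mathbb{R}^d$, $\Pr(A=1\mid Z)=p_1(\alpha)$ in both populations.
(ii) $\E_{\bP}[\operatorname{Cov}_{\bP}(A,Y\mid Z)]=0$.
(iii) $\bT|Z|^2$, $\bP|Z|^2$, and $\bP Y^2$ are finite, and $\bT[ZZ\tp]$ is nonsingular.
\end{assumption}

We abbreviate $p_a\equiv p_a(\alpha)$. For $\theta=(\beta,\nu_1,\nu_0)\in\mathbb{R}^{d+2}$, the estimating function of \citet{lu2024} is
\[
\psi_\theta\equiv
\begin{bmatrix}
Z\{A-p_1(\beta)\}\\
p_1(\beta)(Y-\nu_1)\\
p_0(\beta)(Y-\nu_0)
\end{bmatrix}.
\]
Its first block is always averaged over the training population or dataset, and its last two coordinates over the primary one.

At $\theta_0\equiv(\alpha,\mu_1,\mu_0)$ the population mean of $\psi_\theta$ is zero. For the first block, this follows from (i) by conditioning on $Z$. For the other coordinates, (i) and (ii) give $\bP[p_1Y]=\bP[AY]$, and hence $\bP[p_aY]=\bP[Y1\{A=a\}]=\mu_a\bP p_a$ for $a=0,1$. The mean derivative of $\psi_\theta$ at $\theta_0$ is
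\[
V\equiv
\begin{bmatrix}
-H&0&0\\
b_1\tp&-\pi_1&0\\
b_0\tp&0&-\pi_0
\end{bmatrix},
\qquad
\begin{aligned}
H&\equiv\bT[p_1p_0ZZ\tp],\\
b_a&\equiv(2a-1)\,\bP[p_1p_0(Y-\mu_a)Z],\\
\pi_a&\equiv\bP p_a.
\end{aligned}
\]
By dominated convergence, $V$ is also the derivative of the mean. Because $0<p_a<1$, the rank condition in (iii) is equivalent to positive definiteness of $H$ and to invertibility of $V$.

\section{The Dual-Bootstrap}

\subsection{General Procedure}

Let $\hat T$ and $\hat P$ be the empirical measures of the two datasets. Their bootstrap versions $\hat T^\ast$ and $\hat P^\ast$ replace the equal weights by random weights that are drawn independently of the data. We allow both schemes covered by the theorem of \citet{kosorok2008}.
\begin{itemize}
\item \emph{Resampling.} The weights are the relative frequencies in a sample of the original size drawn with replacement. Here $k_0\equiv1$.
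\item \emph{Multipliers.} The weights are $\xi_i/\sum_j\xi_j$, where the $\xi_i$ are i.i.d., positive, and scaled to have mean $1$. Here $k_0^2\equiv\operatorname{Var}(\xi_1)<\infty$.
\end{itemize}
The two datasets share their weights in the one-sample design and receive independent weights in the two-sample design. Resampling in the two-sample design is Algorithm 1 of \citet{lu2024}.

Let $\hat\Psi(\theta)$ and $\hat\Psi^\ast(\theta)$ be the averages of $\psi_\theta$ under $(\hat T,\hat P)$ and $(\hat T^\ast,\hat P^\ast)$. An estimator is an \emph{approximate zero} of one of these maps if it makes the first block $o_p(m^{-1/2})$ and the last two coordinates $o_p(n^{-1/2})$. The symbols $o_p$ and $O_p$ always refer to the joint law of the data and the weights. At an exact zero, $\beta$ is the logistic maximum likelihood estimate and $\nu_1-\nu_0$ is the weighted disparity estimate of \citet{chen2019}.

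\subsection{Asymptotic Normality}

Let $N\equiv\min(m,n)\to\infty$, with $N/m\to\lambda_{\bT}$ and $N/n\to\lambda_{\bP}$. Either limit may be zero. Define
\[
\Omega\equiv
\begin{cases}
\bP[\psi_{\theta_0}\psi_{\theta_0}\tp]&\text{in the one-sample design,}\\
\operatorname{diag}(\lambda_{\bT}\Sigma_{\bT},\ \lambda_{\bP}\Sigma_{\bP})&\text{in the two-sample design,}
\end{cases}
\]
where $\Sigma_{\bT}$ is the covariance matrix of the first block of $\psi_{\theta_0}$ and $\Sigma_{\bP}$ is that of its last two coordinates. Write $\E^\ast$ for expectation given the data. The notation $X^\ast\bootto X$ means that $\sup_g|\E^\ast g(X^\ast)-\E g(X)|\to0$ in probability, where $g$ ranges over $1$-Lipschitz functions bounded by $1$. This bounded Lipschitz distance metrizes convergence in distribution.

\begin{theorem}
\label{thm:main}
Suppose Assumption \ref{as:main} holds. In either design and under either weighting scheme, any approximate zeros $\hat\theta$ of $\hat\Psi$ and $\hat\theta^\ast$ of $\hat\Psi^\ast$ satisfy
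\[
\sqrt N(\hat\theta-\theta_0)\overset{d}{\to}G\sim\mathcal N\left(0,\,V^{-1}\Omega(V^{-1})\tp\right),
\qquad
\sqrt N(\hat\theta^\ast-\hat\theta)\bootto k_0G.
\]
Moreover, with probability tending to one, each of $\hat\Psi$ and $\hat\Psi^\ast$ has a unique exact zero.
\end{theorem}

The one-sample case is the theorem of \citet{lu2024}, without their boundedness conditions. The proof is in Appendix \ref{app:proof}.

\section{Application}
\label{sec:application}

Theorem \ref{thm:main} justifies the percentile interval that the algorithm reports. Let $e\equiv(0,\dots,0,1,-1)\tp$, and put $\hat\delta\equiv e\tp\hat\theta$, $\hat\delta^\ast\equiv e\tp\hat\theta^\ast$, and $\tau^2\equiv\operatorname{Var}(e\tp G)$.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, suppose $k_0=1$ and $\tau>0$, and fix $\gamma\in(0,1)$. The interval between the empirical $\gamma/2$ and $1-\gamma/2$ quantiles of $B$ conditionally independent copies of $\hat\delta^\ast$ contains $\delta$ with probability tending to $1-\gamma$ as $N,B\to\infty$.
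\end{corollary}

\begin{proof}
By the theorem, the conditional distribution function of $\sqrt N(\hat\delta^\ast-\hat\delta)$ converges in probability, at each point, to that of $\mathcal N(0,\tau^2)$. So does its empirical version, which is conditionally unbiased with variance at most $1/(4B)$. The limit is continuous and strictly increasing, so the two empirical quantiles $q_-$ and $q_+$ of $\sqrt N(\hat\delta^\ast-\hat\delta)$ converge in probability to the corresponding normal quantiles. The interval contains $\delta$ exactly when $q_-\le\sqrt N(\delta-\hat\delta)\le q_+$, and the middle term tends in distribution to $\mathcal N(0,\tau^2)$.
\end{proof}

In the two-sample design the variance splits into a sampling part and a measurement part. Since $\Sigma_{\bT}=H$, inverting $V$ gives
\[
\tau^2=\lambda_{\bP}\,\bP\left[\left\{\frac{p_1(Y-\mu_1)}{\pi_1}-\frac{p_0(Y-\mu_0)}{\pi_0}\right\}^2\right]+\lambda_{\bT}\,b\tp H^{-1}b,
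\qquad b\equiv\frac{b_1}{\pi_1}-\frac{b_0}{\pi_0}.
\]
Assumption \ref{as:main}(iii) also admits the Gaussian proxies and outcomes simulated in Section 4.2 of \citet{lu2024}, which a boundedness condition excludes.

\section{Discussion}

The validity of the logistic dual-bootstrap reduces to one scalar inequality and the behavior of a few fixed averages. The expansion of the estimator never uses the dependence between the datasets or between the sample and the resample. This is why one argument covers both designs and both weighting schemes.

The shortcut relies on the form of the logistic score, whereas the $Z$-estimation theorem used by \citet{lu2024} applies to many models. Like their result, ours does not address imputation by flexible learners such as random forests, or the bias that arises when parts (i) and (ii) of Assumption \ref{as:main} fail.

\appendix
\section{Proof of Theorem \ref{thm:main}}
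\label{app:proof}

\subsection{Proof of the Two Normal Limits}

Besides the strong law, the ordinary central limit theorem, and Slutsky's lemma, we use the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv1998}. It states that if $W_{n1},\dots,W_{nn}$ are independent centered vectors with $\sum_i\operatorname{Cov}(W_{ni})\to C$ and $\sum_i\E[|W_{ni}|^21\{|W_{ni}|>\epsilon\}]\to0$ for every $\epsilon>0$, then $\sum_iW_{ni}\overset{d}{\to}\mathcal N(0,C)$.

Step (A) collects standard facts about means, proved here for completeness. Steps (B)--(D) are the argument itself.

\paragraph{(A) Averages of a fixed function obey the usual limit theorems.}
Let $X_1,X_2,\dots$ be i.i.d.\ from $\bQ$, and let $\hat Q$ and $\hat Q^\ast$ be the empirical and bootstrap measures of the first $n$.
\begin{enumerate}
\item[(i)] Suppose $\bQ|f|^2<\infty$, and let $C\equiv\operatorname{Cov}_{\bQ}(f)$. For almost every data sequence, $\max_{i\le n}|f(X_i)|=o(\sqrt n)$ and the conditional law of $\sqrt n(\hat Q^\ast-\hat Q)f$ tends to $\mathcal N(0,k_0^2C)$. Both $\hat Qf$ and $\hat Q^\ast f$ equal $\bQ f+O_p(n^{-1/2})$.
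\item[(ii)] If $\bQ|f|<\infty$, both $\hat Qf$ and $\hat Q^\ast f$ equal $\bQ f+o_p(1)$.
\end{enumerate}

\begin{proof}
(i) The strong law for $|f|^2$ gives $|f(X_n)|^2/n\to0$, and hence the bound on the maximum. So, almost surely, the vectors $c_i\equiv n^{-1/2}\{f(X_i)-\hat Qf\}$ satisfy
\[
\textstyle\sum_ic_i=0,\qquad\sum_ic_ic_i\tp\to C,\qquad\max_i|c_i|\to0.
\]
Fix such a data sequence. Under resampling, $\sqrt n(\hat Q^\ast-\hat Q)f$ is a sum of $n$ independent uniform draws from $c_1,\dots,c_n$, and its Lindeberg sum is eventually zero. Under multipliers, it equals $\sum_i(\xi_i-1)c_i$ divided by $n^{-1}\sum_i\xi_i=1+o_p(1)$. The Lindeberg sum of this numerator is at most
\[
\textstyle\left(\sum_i|c_i|^2\right)\E\left[(\xi_1-1)^2\,1\{|\xi_1-1|\max_i|c_i|>\epsilon\}\right]\to0.
\]
This proves the conditional limit in both cases. By bounded convergence the limit also holds unconditionally. Together with the ordinary central limit theorem, it gives the $O_p$ statement.

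(ii) Part (i) applies to $f1\{|f|\le K\}$. The weights sum to one and are independent of the data, so either average of $|f|1\{|f|>K\}$ has expectation $\bQ[|f|1\{|f|>K\}]$. Apply Markov's inequality and let $K\to\infty$.
\end{proof}

\paragraph{(B) The logistic increment bounds its own Taylor remainder.}
For all real $u$ and $t$,
\[
|\sigma(u+t)-\sigma(u)-\sigma'(u)t|\le t\,\{\sigma(u+t)-\sigma(u)\}.
\]

\begin{proof}
By the mean value theorem, the left side is $|t|\,|\sigma'(v)-\sigma'(u)|$ for some $v$ between $u$ and $u+t$. Since $\sigma'=\sigma(1-\sigma)$ and $x(1-x)$ is $1$-Lipschitz on $[0,1]$, this is at most $|t|\,|\sigma(v)-\sigma(u)|$. That is at most the right side because $\sigma$ is increasing.
\end{proof}

For $h\in\mathbb{R}^d$, put $\Delta\equiv p_1(\alpha+h)-p_1$ and $R\equiv\Delta-p_1p_0\,h\tp Z$. By (B) and the bounds $0<\sigma,\sigma'<1$,
\begin{equation}
\label{eq:rem}
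|R|\le(h\tp Z)\Delta,\qquad|\Delta|\le\min(1,|h||Z|).
\end{equation}
From now on, $(T,P,\Psi,\theta)$ denotes either $(\hat T,\hat P,\hat\Psi,\hat\theta)$ or $(\hat T^\ast,\hat P^\ast,\hat\Psi^\ast,\hat\theta^\ast)$. Write $\theta=(\alpha+h,\nu_1,\nu_0)$ and $\Psi(\theta_0)=(U,U_1,U_0)$. Since $\psi_{\theta_0}$ is centered and square integrable, (A) gives $U=O_p(m^{-1/2})$ and $U_a=O_p(n^{-1/2})$.

\paragraph{(C) The logistic coefficients are asymptotically linear.}
We have $h=O_p(m^{-1/2})$ and $Hh=U+o_p(m^{-1/2})$.

\begin{proof}
Let $s\equiv T[Z\Delta]$. The first block of $\Psi(\theta)$ is $U-s$, so $s=U+o_p(m^{-1/2})=O_p(m^{-1/2})$. Let $M$ be the largest $|Z_i|$ in the training dataset, and let $\eta$ be the operator norm of $T[p_1p_0ZZ\tp]-H$. Averaging the first bound in \eqref{eq:rem} gives $T|R|\le h\tp s$. Since $s=T[p_1p_0ZZ\tp]h+T[ZR]$, it follows that
\begin{equation}
\label{eq:key}
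|s-Hh|\;\le\;\eta|h|+M\,T|R|\;\le\;(\eta+M|s|)\,|h|.
\end{equation}
By (A), $\eta=o_p(1)$ and $M=o_p(\sqrt m)$, so $\eta+M|s|=o_p(1)$. Let $\kappa>0$ be the least eigenvalue of $H$. Whenever $\eta+M|s|\le\kappa/2$, \eqref{eq:key} gives $\kappa|h|\le|Hh|\le|s|+\kappa|h|/2$, that is,
\begin{equation}
\label{eq:rate}
|h|\le2|s|/\kappa.
\end{equation}
Thus $h=O_p(m^{-1/2})$, and the right side of \eqref{eq:key} is $o_p(m^{-1/2})$.
\end{proof}

\paragraph{(D) The weighted means are asymptotically linear.}
For $a=0,1$, we have $\pi_a(\nu_a-\mu_a)=U_a+b_a\tp h+o_p(N^{-1/2})$.

\begin{proof}
We first note that $P|f\Delta|=o_p(1)$ for every $\bP$-integrable $f$. Indeed, for each $\epsilon>0$, (C) and \eqref{eq:rem} give $P|f\Delta|\le P[|f|\min(1,\epsilon|Z|)]$ with probability tending to one. By (A), this bound converges in probability to its population mean, which tends to zero with $\epsilon$ by dominated convergence.

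Since $p_a(\alpha+h)=p_a+(2a-1)\Delta$, the estimating equation for $\nu_a$ reads
\[
P[p_a+(2a-1)\Delta]\,(\nu_a-\mu_a)=U_a+(2a-1)\,P[(p_1p_0\,h\tp Z+R)(Y-\mu_a)]+o_p(n^{-1/2}).
\]
By (A) and the case $f=1$, the coefficient on the left tends in probability to $\pi_a>0$. The function $f=|Z||Y-\mu_a|$ is integrable by the Cauchy--Schwarz inequality, so \eqref{eq:rem} gives $P|R(Y-\mu_a)|\le|h|\,P|f\Delta|=o_p(m^{-1/2})$. By (A) and (C), the right side is therefore $U_a+b_a\tp h+o_p(N^{-1/2})$, which is $O_p(N^{-1/2})$. Dividing by the coefficient proves the claim.
\end{proof}

\paragraph{Conclusion.}
Steps (C) and (D) are the rows of $-V(\theta-\theta_0)=\Psi(\theta_0)+o_p(N^{-1/2})$. Apply this to the sample and to the resample, and subtract:
\begin{align*}
\sqrt N(\hat\theta-\theta_0)&=-V^{-1}\sqrt N\,\hat\Psi(\theta_0)+o_p(1),\\
\sqrt N(\hat\theta^\ast-\hat\theta)&=-V^{-1}\sqrt N\,\{\hat\Psi^\ast(\theta_0)-\hat\Psi(\theta_0)\}+r,\qquad r=o_p(1).
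\end{align*}
By the central limit theorem, $\sqrt N\,\hat\Psi(\theta_0)\overset{d}{\to}\mathcal N(0,\Omega)$. By (A), the conditional law of $\sqrt N\{\hat\Psi^\ast(\theta_0)-\hat\Psi(\theta_0)\}$ tends almost surely to $\mathcal N(0,k_0^2\Omega)$. In the one-sample design these results are applied to $f=\psi_{\theta_0}$. In the two-sample design they are applied to the training and primary parts separately; these parts are independent, both unconditionally and given the data. Finally, $r$ changes the bounded Lipschitz distance by at most $\E^\ast\min(2,|r|)$, whose expectation tends to zero. Both limits in the theorem follow. \qed

\subsection{Existence of the Exact Zeros}

It remains to prove the last sentence of the theorem. Inequality \eqref{eq:key} is deterministic and holds for every $h$, with $s=s(h)\equiv T[Z\Delta]$. We work on the event $\eta+M|U|<\kappa/2$, whose probability tends to one.

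The logistic loss $L(h)\equiv-T[\log p_A(\alpha+h)]$ is nonnegative and has gradient $s(h)-U$. For $\epsilon>0$, let $h_\epsilon$ minimize the continuous, coercive function $L(h)+\epsilon|h|^2$. Then $\epsilon|h_\epsilon|^2\le L(0)$, so $s(h_\epsilon)=U-2\epsilon h_\epsilon\to U$ as $\epsilon\to0$. Hence \eqref{eq:rate} applies for small $\epsilon$ and keeps $h_\epsilon$ bounded. Any limit point solves $s(h)=U$, which is the first block of the estimating equation.

Since $\eta<\kappa$, the training proxies with positive weight span $\mathbb{R}^d$. So $L$ has a positive definite Hessian everywhere, and the solution is unique. The remaining two equations have the unique solutions $\nu_a=P[p_a(\alpha+h)Y]/P[p_a(\alpha+h)]$. \qed

\end{document}
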